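# On the Smallest Misclassification Probability for General Populations when the Dimension Reaches the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao (2015) studied the determinant criterion for two populations with independent components, when the ratio of dimension to sample size has a limit below one. We determine what can be achieved when this ratio tends to one. Let $p$ be the dimension, $N$ the total size of two training samples of comparable sizes, $\nu=N-p$, and $\Delta$ the Mahalanobis distance. Suppose that $1\le\nu=o(N)$ and that the components have a finite moment of order above two. We prove that the error of the criterion is asymptotically the Student tail $P(t_\nu>\frac12\Delta\sqrt{\nu/N})$, uniformly in the means and the mixing matrix. If, in addition, the populations share a component law of finite entropy, then no classifier has a smaller asymptotic worst-case error, even if it knows that law and the direction of the mean difference. An example shows that the entropy condition cannot be omitted. For $p\ge N$ and a common continuous component law, the minimax error is exactly $1/2$.

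## 1 Introduction

The error of Fisher's discriminant rule is well understood when the dimension is a fixed fraction, below one, of the sample size; see the review by Raudys and Young (2004). The error peaks when the two become equal (Raudys and Duin 1998). In much higher dimensions the pseudo-inverse version of the rule can be as bad as guessing (Bickel and Levina 2004). The usual remedies are regularization and variable selection.

Less is known about what any classifier can achieve near the peak. For normal populations with unknown covariance matrix, Das Gupta (1965) proved that the likelihood ratio rule is minimax within an invariant class. Cai and Zhang (2019) obtained minimax rates under sparsity. In regression, Mourtada (2022) showed that least squares is minimax over a class of error laws containing the normal law. These results do not exclude a gain for a given non-normal law. Bean et al. (2013) observed that such gains fade as the dimension approaches the sample size, but their analysis concerns M-estimators only.

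Consider populations $\Pi_1,\Pi_2$ in $\mathbb R^p$ with means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and common covariance matrix $\boldsymbol\Sigma$. The training samples have sizes $n_1,n_2$, means $\bar{\mathbf x},\bar{\mathbf y}$, and pooled matrix of sums of squares and products $\mathbf A$. Put
$$N=n_1+n_2,\quad n=N-2,\quad \alpha_i=\frac{n_i}{n_i+1},\quad \boldsymbol\delta=\boldsymbol\mu_2-\boldsymbol\mu_1,\quad \Delta^2=\boldsymbol\delta'\boldsymbol\Sigma^{-1}\boldsymbol\delta .$$
Adding a new observation $\mathbf z$ to the first or the second sample changes $\mathbf A$ into
$$\mathbf A_1=\mathbf A+\alpha_1(\mathbf z-\bar{\mathbf x})(\mathbf z-\bar{\mathbf x})'\quad\text{or}\quad \mathbf A_2=\mathbf A+\alpha_2(\mathbf z-\bar{\mathbf y})(\mathbf z-\bar{\mathbf y})'.$$
The D-criterion of Saranadasa (1993) chooses $\Pi_1$ when $\det\mathbf A_1<\det\mathbf A_2$. Let $P(2|1)$ be the probability of assigning an observation from $\Pi_1$ to $\Pi_2$. For independent components with a moment of order above four, Li and Yao (2015) gave the approximation
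$$P(2|1)\approx\Phi\left(-\frac{\Delta^2\sqrt{1-y}}{2\sqrt{\Delta^2+y/\{\lambda(1-\lambda)\}}}\right),\qquad \frac pn\to y\in(0,1),\quad \frac{n_1}n\to\lambda. \tag{1}$$
They regard the deterioration as $y\to1$, and the requirement $p<n$, as limitations of the criterion.

Our main result is that, for a common component law of finite entropy and an unrestricted mixing matrix, this deterioration is shared by every classifier. We find the error of the D-criterion throughout the range $p/n\to1$, $p\le n+1$, and prove a matching lower bound separately for each such law. From $p=n+2$ on, no rule beats guessing in the worst case.

For normal populations the error formula follows from classical Wishart theory; compare Reed et al. (1974) and Bodnar et al. (2017). To our knowledge, its validity for general populations and the lower bound for a given non-normal law are new. The closest probabilistic results are those of Tao and Vu (2010) on the smallest singular value, which assume a high moment, and of Nguyen and Vu (2018) on the normal vector of a random hyperplane, which assume sub-Gaussian entries.

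We take from Tao and Vu the idea of applying the central limit theorem to the last few columns of the data matrix. We combine it with a martingale version of Girko's method of perpendiculars (see Nguyen and Vu 2014). The lower bound uses the covariance adjustment model of Cochran and Bliss (1948), the standard device of a nearly flat prior, and a conditional form of the entropic central limit theorem of Barron (1986).

Section 2 treats the D-criterion and Section 3 treats arbitrary classifiers. Section 4 concludes, and the appendix contains the proofs.

## 2 The D-criterion

### 2.1 Data generation model

We use the model of Li and Yao, which goes back to Bai and Saranadasa (1996), without its fourth moments. Let $\Gamma$ be an invertible $p\times p$ matrix, so that $\boldsymbol\Sigma=\Gamma\Gamma'$.

(a) An observation from $\Pi_1$ is $\Gamma\mathbf x^*+\boldsymbol\mu_1$, where the entries of $\mathbf x^*$ are independent with law $F_x$.

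(b) An observation from $\Pi_2$ is $\Gamma\mathbf y^*+\boldsymbol\mu_2$, where the entries of $\mathbf y^*$ are independent with law $F_y$.

The laws $F_x,F_y$ are fixed, with mean zero and variance one, and all observations are independent. We write $\nu=N-p$ and denote by $\Psi_\nu$ the distribution function of Student's $t$ with $\nu$ degrees of freedom.

### 2.2 Asymptotic misclassification probability

**Theorem 1.** *In the model (a)–(b), suppose that, as $N\to\infty$,*

1. *$n_1/N\to\lambda\in(0,1)$, $\nu\ge1$ and $\nu/N\to0$;*
2. *$F_x$ and $F_y$ have a finite moment of order $2+b$ for some $b>0$.*

*Then the D-criterion satisfies*
$$\sup_{\Gamma,\boldsymbol\mu_1,\boldsymbol\mu_2}\left|P(2|1)-\Psi_\nu\left(-\frac\Delta2\sqrt{\frac\nu N}\right)\right|\to0, \tag{2}$$
*and the same holds for $P(1|2)$.*

The proof is in Appendix A.2. The two laws may be different, skewed or discrete. The theorem includes $p=n+1$, where $\mathbf A$ is singular but the determinants of $\mathbf A_1$ and $\mathbf A_2$ can still be compared.

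The critical separation is $\Delta^2\asymp N/\nu$. When $\nu\to\infty$, (2) agrees with (1) evaluated at $y=p/n$. When $\nu$ is bounded it does not, as Table 1 shows, and the limiting error decreases only polynomially in $\Delta/\sqrt N$.

**Table 1.** Limiting values of the two formulas, in percent, for $\Delta^2=4N$

| $p$ | $n-3$ | $n-2$ | $n-1$ | $n$ | $n+1$ |
|---|---|---|---|---|---|
| Formula (2) | 3.8 | 5.8 | 9.1 | 14.6 | 25.0 |
| Formula (1) with $y=p/n$ | 4.2 | 7.9 | 15.9 | 50.0 | undefined |

Theorem 1 holds for every direction of $\boldsymbol\delta$. In contrast, (1) needs some delocalization of $\Gamma^{-1}\boldsymbol\delta$, although this is not among its stated assumptions. To see this, take symmetric $\pm1$ components, $n_1=n_2$, $\Gamma=\mathbf I$, $\boldsymbol\mu_1=\mathbf 0$ and $\boldsymbol\mu_2=(3,0,\dots,0)'$. For small $y$, the limits of the extreme eigenvalues (Bai and Yin 1993) give $\|n\mathbf A^{-1}(\bar{\mathbf y}-\bar{\mathbf x})-\boldsymbol\mu_2\|=O(\sqrt y)$ with probability tending to one. The discriminant score is then $3z_1-9/2\le-3/2$, plus a term of conditional mean square $O(y)$. Hence $\limsup P(2|1)=O(y)$, whereas (1) is close to $\Phi(-3/2)$.

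## 3 Arbitrary classifiers

### 3.1 Asymptotic minimax misclassification probability

Suppose now that $F_x=F_y=F$. For $\Delta_0>0$ define
$$R^*(F,\Delta_0)=\inf_\psi\ \sup_{(\Gamma,\boldsymbol\mu_1,\boldsymbol\mu_2):\ \Delta\ge\Delta_0}\ \frac{P_\psi(2|1)+P_\psi(1|2)}2 .$$
The infimum is over all measurable, possibly randomized, rules based on the training samples and $\mathbf z$. A rule may depend on $F$ and $\Delta_0$.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that*

3. *$F_x=F_y=F$;*
4. *$F$ has a density $f$ with $\int f\log f<\infty$.*

*Then, for every sequence $\Delta_0=\Delta_0(N)>0$,*
$$R^*(F,\Delta_0)-\Psi_\nu\left(-\frac{\Delta_0}2\sqrt{\frac\nu N}\right)\to0. \tag{3}$$
*The same holds if the supremum is restricted to $\boldsymbol\delta$ with a prescribed direction and to $\boldsymbol\Sigma$ with condition number at most $N^3$.*

The proof is in Appendix A.3. By Theorems 1 and 2, the D-criterion is asymptotically minimax for each such $F$.

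Assumption 4 holds for every bounded density. In particular, it allows exponential and uniform components, whose Fisher information is infinite. For uniform components, the least favourable populations in our proof even have disjoint supports. The error in (3) is then entirely the cost of learning the parameters.

The idea of the proof is to reduce classification to predicting one variable from the others. The training data reveal the $N$ regression errors only through $\nu-1$ residuals. Given these residuals, the standardized prediction error is nearly normal in total variation, so the shape of $f$ cannot be used.

### 3.2 Two limits of the result

The first proposition shows that the range of $p$ cannot be extended. It holds at every sample size, by an elementary invariance argument.

**Proposition 1.** *If $p\ge N$ and $F$ has no atoms, then $R^*(F,\Delta_0)=1/2$ for every $\Delta_0>0$.*

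Thus, under the assumptions of Theorem 2 and with $\Delta_0^2/N\to\infty$, the minimax error tends to $0$ at $p=n+1$ and equals $1/2$ at $p=n+2$.

The second proposition shows that Assumption 4 cannot be omitted.

**Proposition 2.** *Let $F$ be uniform on $\{-1,1\}$, $n_1=n_2$, $\nu=\lceil N/\sqrt{\log N}\rceil$ and $\Delta_0^2=N/\nu$. Then $R^*(F,\Delta_0)\to0$, while the worst-case error of the D-criterion tends to $\Phi(-1/2)$.*

Both propositions are proved in Appendix A.4.

## 4 Conclusion

The D-criterion remains usable up to $p=n+1$, and near this boundary its error is a Student tail under a moment of order $2+b$. For a common component law of finite entropy, neither regularization nor knowledge of the law reduces its worst-case error asymptotically. An improvement requires information about the parameters, such as a stronger bound on the condition number. We have not settled whether finite variance alone suffices in Theorem 1, nor the minimax error when $F_x\ne F_y$.

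## Appendix A Technical proofs

We may assume $b\le1$, and we put $r=1+b/2$. The positive constants $c,C$ depend only on $b$ and the moment bound. We write $\mathbf e_i$ for coordinate vectors, $u(i)$ for the entries of a vector, and $\Rightarrow$ for convergence in law. All projectors are orthogonal. We use the inequality of von Bahr and Esseen (1965): $E|\sum X_i|^r\le C\sum E|X_i|^r$ for martingale differences $X_i$.

### A.1 Successive projections

**Lemma 1.** *Let $\xi$ have independent entries, each with law $F_x$ or $F_y$. For a unit vector $u$ and a projector $Q$ of rank $s\ge1$,*
$$E|u'\xi|^{2r}\le C,\qquad E\big|\|Q\xi\|^2/s-1\big|^r\le Cs^{1-r},\qquad P(\|Q\xi\|^2<s/16)\le Ce^{-cs}.$$

*Proof.* The first bound follows from Rosenthal's inequality. The diagonal part of $\xi'Q\xi-s$ has $r$th absolute moment at most $C\sum Q(i,i)^r\le Cs$, and the off-diagonal part has variance at most $2s$. This gives the second bound.

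For the third, choose $K$ so that each entry lies in $[-K,K]$ with probability at least $3/4$, and has conditional variance at least $1/2$ on that event. Let $I=\{i:|\xi(i)|\le K\}$. By Hoeffding's inequality, $\sum_{i\in I}Q(i,i)\ge s/2$ except with probability $e^{-s/8}$.

Condition on such an $I$ and on the entries outside it. Then $E\|Q\xi\|^2\ge s/4$. A convex 1-Lipschitz function of independent variables in $[-K,K]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16K^2)}$ (Talagrand 1996). Hence the median of $\|Q\xi\|$ is at least $\sqrt s/2-CK$, and the same inequality gives the claim. ∎

The following scheme will be used several times. Let $\xi_1,\dots,\xi_q\in\mathbb R^m$ be independent vectors as in Lemma 1, and let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$. Fix a subspace $B$ of dimension at most two, a vector $h\notin B$, and numbers $|\theta_1|\ge\dots\ge|\theta_q|$. Define

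- $P_j$, the projector onto the orthogonal complement of $B+\operatorname{span}(\xi_l+\theta_lh:l\le j)$;
- $Q_j$, the projector onto the orthogonal complement of $B+\operatorname{span}(h,\xi_1,\dots,\xi_j)$;
- $s_j=m-\dim B-j$ and $Y_j=\|Q_{j-1}\xi_j\|^2$.

We assume $m\to\infty$ and $1\le s_q=o(m)$.

As long as $Y_1,\dots,Y_j>0$, the ranks of $P_j$ and $Q_j$ are $s_j$ and $s_j-1$. The vector $v_j=P_jh/\|P_jh\|^2$ then satisfies
$$P_j=Q_j+\frac{v_jv_j'}{\|v_j\|^2},\qquad v_j=v_{j-1}-\frac{v_{j-1}'\xi_j+\theta_j}{Y_j}\,Q_{j-1}\xi_j. \tag{4}$$
Indeed, $v_j$ is the only vector in $B+\operatorname{span}(h,\xi_1,\dots,\xi_j)$ that has $v_j'h=1$ and is orthogonal to $B$ and to every $\xi_l+\theta_lh$, $l\le j$. The right side of the recursion has these properties. Note that $v_0,Q_0\xi_1,Q_1\xi_2,\dots$ are mutually orthogonal. Put
$$t_j=\frac{v_{j-1}'\xi_j}{\|v_{j-1}\|},\qquad \rho^2=s_0\|v_0\|^2+\sum_{j\le q}\theta_j^2 .$$
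If some $Y_j$ vanishes, the quantities left undefined are set to zero.

**Lemma 2.** *Fix $\eta\in(0,1)$. With probability tending to one as $s\to\infty$, uniformly in $m,B,h,\theta$, every $1\le j\le q$ with $s_j\ge s$ satisfies*
$$Y_j\ge s_j/16,\qquad \Big|s_j\|v_j\|^2-s_0\|v_0\|^2-\sum_{l\le j}\theta_l^2\Big|\le\eta\rho^2 .$$

*Proof.* Put $U_j=s_j\|v_j\|^2$ and $\omega_j=s_j/\max(Y_j,s_j/16)$. Let $I_j$ be the $\mathcal F_{j-1}$-measurable indicator that $Y_l\ge s_l/16$ and $U_l\le2\rho^2$ for all $1\le l<j$. If $I_j=1$, then $\|v_{j-1}\|^2\le2\rho^2/s_j$. If also $Y_j\ge s_j/16$, then (4) gives
$$U_j-U_{j-1}-\theta_j^2=\|v_{j-1}\|^2(t_j^2-1)+2\theta_j\|v_{j-1}\|t_j+(\omega_j-1)(\|v_{j-1}\|t_j+\theta_j)^2 .$$
Multiply each term on the right by $I_j/\rho^2$ and sum over the $j$ with $s_j\ge s$.

The first sum is a martingale with $r$th absolute moment at most $C\sum s_j^{-r}\le Cs^{1-r}$. The second is a martingale with variance at most $C/s$. For the third, use $|\omega_j-1|\le16\min(1,|Y_j/s_j-1|)$. By Hölder's inequality and Lemma 1, the expected sum of the absolute values is at most
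$$C\sum s_j^{-c}(s_j^{-1}+\theta_j^2/\rho^2)\le Cs^{-c}.$$

By the inequalities of Doob and Markov, all partial sums of the three series are at most $\eta/3$ in absolute value with probability tending to one. Moreover, the probability that $I_j=1$ and $Y_j<s_j/16$ for some $j$ in this range is at most $Ce^{-cs}$. Outside these exceptional events, induction on $j$ shows that $I_j=1$ and that both assertions hold. ∎

The ordering of the $\theta_j$ gives $\theta_j^2\le\rho^2/j$ and $\sum_{l>j}\theta_l^2\le\rho^2s_j/q$. Therefore
$$\frac{s_j\|v_j\|^2}{\rho^2}=\frac{s_j}{\rho^2\|P_jh\|^2}\to1\quad\text{in probability}, \tag{5}$$
uniformly over $s\le s_j\le s'$, whenever $s\to\infty$ and $s'=o(m)$. For $s_j=s$, (5) also holds in the *iterated limit*, in which first $m\to\infty$ and then $s\to\infty$.

**Lemma 3.** *If $s_j=o(m)$, then $\max_iP_j(i,i)\to0$ in probability.*

*Proof.* Diagonal entries decrease with $j$, so we may assume $s_j\ge k:=\lceil\log m\rceil$. The event $\mathcal G_j=\{Y_1,\dots,Y_j>0\}$ then has probability tending to one.

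On $\mathcal G_l$ we have $Q_l(i,i)=Q_{l-1}(i,i)\{1-(u'\xi_l)^2/Y_l\}$, where $u$ is the unit vector along $Q_{l-1}\mathbf e_i$. (If that vector is zero, the entry stays zero.) By Lemma 1 and the Paley–Zygmund inequality, $(u'\xi_l)^2\ge1/2$ with conditional probability at least some constant $2c_0>0$. By Markov's inequality, $Y_l\le s_l/c_0$ except with conditional probability $c_0$. So the factor in braces is at most $1-c_0/(2s_l)$ with conditional probability at least $c_0$. Since $k\le s_l$, it follows that
$$E\sum_iQ_j(i,i)^k\mathbf 1_{\mathcal G_j}\le m\prod_{l\le j}(1-ck/s_l)\le m(s_j/s_0)^{ck}.$$
Markov's inequality gives $\max_iQ_j(i,i)\to0$ in probability.

Now take $j'<j$ with $s_{j'}=\lfloor\sqrt{ms_j}\rfloor$. By (4), $v_j-v_{j'}$ lies in the range of $Q_{j'}$ and has norm at most $\|v_j\|$. Thus
$$\frac{|v_j(i)|}{\|v_j\|}\le\frac{\|v_{j'}\|}{\|v_j\|}+Q_{j'}(i,i)^{1/2}.$$
Both terms tend to zero uniformly in $i$, by (5) and the preceding paragraph. The first identity in (4) completes the proof. ∎

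**Lemma 4.** *Let $s_q=\nu$ be fixed. Then $P_q$ has rank $\nu$ with probability tending to one, and $\rho^2\|P_qh\|^2\Rightarrow\chi^2_\nu$.*

*Suppose further that $g$ is a non-random vector such that, for $s_j=s$, $\|P_jg\|^2/s\to1$ and $\rho\,g'P_jh/s\to0$ in probability in the iterated limit. Then the Gram matrix of $(\rho P_qh,P_qg)$ converges in law to that of two independent $N(0,\mathbf I_\nu)$ vectors.*

*Proof.* Fix $s>\nu$, let $s_j=s$, and condition on $\mathcal F_j$. Outside an event whose probability vanishes in the iterated limit, $P_j$ has rank $s$ and $\rho^2\|P_jh\|^2\le2s$. Let the columns of $V$ be an orthonormal basis of its range.

For $l>j$ we have $\|\theta_lV'h\|^2\le2s/l\to0$. By Lemma 3 and Lyapunov's theorem, the $s-\nu$ vectors $V'(\xi_l+\theta_lh)$, $j<l\le q$, converge to independent $N(0,\mathbf I_s)$ vectors. The projector onto their orthogonal complement is $V'P_qV$. It therefore converges in law to $OO'$, where $O$ is a uniformly distributed $s\times\nu$ matrix with orthonormal columns. This proves the assertion on the rank.

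In the iterated limit, $\rho V'h/\sqrt s$ becomes a unit vector. Under the further hypothesis, it and $V'g/\sqrt s$ become orthonormal. The law of $O$ is rotation invariant, and two rows of $\sqrt s\,O$ tend to independent $N(0,\mathbf I_\nu)$ vectors as $s\to\infty$. The remaining assertions follow. ∎

### A.2 Proof of Theorem 1

Take any sequence of parameters. Passing to a subsequence, assume that $\nu$ is constant or tends to infinity, and that $\Delta\sqrt{\nu/N}\to\kappa\in[0,\infty]$. By affine invariance we may take $\Gamma=\mathbf I$, $\boldsymbol\mu_1=\mathbf 0$ and $\boldsymbol\mu_2=(\theta_1,\dots,\theta_p)'$. After a permutation of the variables, the $|\theta_j|$ decrease.

**Reduction to a Gram matrix.** Let $\mathbf z\in\Pi_1$. Stack the $N+1$ observations as the rows of a matrix $Z$, with $\mathbf z$ in row $0$. Let $\ell$ be the indicator vector of the second training sample. The columns of $Z$ are $\xi_j+\theta_j\ell$. So the scheme applies with $B=\operatorname{span}(\mathbf 1)$, $h=\ell$, $q=p$, $s_p=\nu$ and
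$$\rho^2=\Delta^2+\frac{N(N+1)}{(n_1+1)n_2}.$$
In particular, $\rho\ge1$ and $\rho\sqrt{\nu/N}\to\kappa$.

Put $\ell_1=\ell$ and $\ell_2=\ell+\mathbf e_0$. Evaluating the Gram determinant of $(\mathbf 1,\ell_k,Z)$ in two orders gives
$$(N+1)\|P_0\ell_k\|^2\det\mathbf A_k=\det\{(\mathbf 1,Z)'(\mathbf 1,Z)\}\,\|P_p\ell_k\|^2,\qquad k=1,2.$$
The determinant on the right is positive with probability tending to one, by Lemmas 2 and 4. Also $\|P_0\ell_2\|^2/\|P_0\ell_1\|^2=\alpha_1/\alpha_2$.

Let $G$ be the Gram matrix of $(\rho P_p\ell,\sqrt NP_p\mathbf e_0)$. Then $\det\mathbf A_1\ge\det\mathbf A_2$ is equivalent to
$$\frac{G_{12}}{\sqrt\nu}+\frac\rho2\sqrt{\frac\nu N}\,\frac{G_{22}}\nu\le\Big(\frac{\alpha_1}{\alpha_2}-1\Big)\frac{\sqrt{N\nu}}{2\rho}\,\frac{G_{11}}\nu. \tag{6}$$
Since $\alpha_1/\alpha_2-1=O(1/N)$ and $G_{11}/\nu=O_P(1)$, the right side is $o_P(1)$.

We need two further facts. First, the $n_1+1$ rows from $\Pi_1$ are exchangeable. Hence any random vector $u$ that is constructed equivariantly under their permutations satisfies, with $0/0=0$,
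$$E\{u(0)^2/\|u\|^2\}\le1/(n_1+1). \tag{7}$$
Second, apply the scheme with $B=\operatorname{span}(\mathbf 1,\ell)$, $h=\mathbf e_0$ and $\theta=0$, stopping at $q=p-1$ if $\nu=1$. Its projectors $P_j$ are our $Q_j$. So, in both senses of (5),
$$NQ_j(0,0)/s_j\to1. \tag{8}$$

**The case of fixed $\nu$.** Let $g=\sqrt N\mathbf e_0$. By (7), $g'v_j/\|v_j\|=O_P(1)$, with a bound that does not depend on $j$. Now
$$\|P_jg\|^2=NQ_j(0,0)+\frac{(g'v_j)^2}{\|v_j\|^2},\qquad \rho\,g'P_jh=\rho\|P_jh\|\frac{g'v_j}{\|v_j\|}.$$
Thus (5) and (8) verify the hypothesis of Lemma 4. In the limit, $G_{22}\sim\chi^2_\nu$ and $G_{12}/\sqrt{G_{22}}$ is an independent standard normal variable. The probability of (6) therefore tends to $\Psi_\nu(-\kappa/2)$.

**The case $\nu\to\infty$.** By (5), (7) and (8), $G_{11}/\nu$ and $G_{22}/\nu$ tend to one in probability. Since $G_{12}=\rho\sqrt N\,v_p(0)/\|v_p\|^2$, it remains to prove
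$$\sqrt{N\nu}\;v_p(0)/\rho\Rightarrow N(0,1). \tag{9}$$

Choose $j_0$ with $s_{j_0}=\lfloor\sqrt{N\nu}\rfloor$. The sums below run over $j_0<j\le p$, so that $\nu\sum s_j^{-2}\to1$. Fix $K$, let $\phi(t)=t\mathbf 1_{\{|t|\le K\}}$, and define $R$ by
$$v_p=R-\rho\sum s_j^{-3/2}\phi(t_j)Q_{j-1}\xi_j .$$

By Lemma 2, (5) and $\theta_j^2\le\rho^2/j$, the scalar coefficient in (4) equals
$$\rho s_j^{-3/2}\omega_j\{(1+o_P(1))t_j+o_P(1)\},$$
uniformly in $j$, and $Y_j=s_j/\omega_j$ for all these $j$ with probability tending to one. On this event $\omega_j\le16$ and $(\omega_j-1)^2/\omega_j\le15|Y_j/s_j-1|$. Orthogonality then gives
$$\frac{\nu\|R\|^2}{\rho^2}\le\frac{\nu\|v_{j_0}\|^2}{\rho^2}+C\nu\sum s_j^{-2}\Big\{o_P(1)(1+t_j^2)+t_j^2\mathbf 1_{\{|t_j|>K\}}+K^2|Y_j/s_j-1|\Big\}.$$
By (5) and Lemma 1, this is $o_P(1)$ plus a variable of mean at most $CK^{-b}$.

Next let $a_j=E\{\phi(t_j)Q_{j-1}\xi_j\mid\mathcal F_{j-1}\}$. Since $Q_{j-1}v_{j-1}=0$, we have $E(t_jQ_{j-1}\xi_j\mid\mathcal F_{j-1})=0$. The Cauchy–Schwarz inequality, applied in each direction, gives $\|a_j\|\le CK^{-b/2}$. Hence
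$$\sqrt\nu\,\Big\|\sum s_j^{-3/2}a_j\Big\|\le CK^{-b/2}.$$

Apply (7) to this vector and to $R$. Up to an error that vanishes in probability as $N\to\infty$ and then $K\to\infty$, the left side of (9) equals the martingale
$$-\sqrt{N\nu}\sum s_j^{-3/2}\{\phi(t_j)\,\mathbf e_0'Q_{j-1}\xi_j-a_j(0)\}.$$

Write $\mathbf e_0'Q_{j-1}\xi_j=Q_{j-1}(0,0)^{1/2}u_j'\xi_j$, where $u_j$ is a unit vector orthogonal to $v_{j-1}$. Both $u_j$ and $v_{j-1}$ lie in the range of $P_{j_0}$. By Lemma 3 and Lyapunov's theorem, the conditional law of $(t_j,u_j'\xi_j)$ tends to $N(0,\mathbf I_2)$, uniformly in $j$. Lemma 1 provides uniform integrability, so the conditional variance of $\phi(t_j)u_j'\xi_j$ tends to $\int\phi^2d\Phi$.

By (8), the sum of the conditional variances of the martingale tends to the same limit. The sum of its conditional absolute moments of order $2r$ is $O_P\{\sum(\nu s_j^{-2})^r\}=O_P(\nu^{1-r})$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives convergence to $N(0,\int\phi^2d\Phi)$. Letting $K\to\infty$ proves (9). So the probability of (6) tends to $\Phi(-\kappa/2)$, as required.

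In both cases ties have vanishing probability. Exchanging the populations therefore gives the result for $P(1|2)$. ∎

### A.3 Proof of Theorem 2

Let $\mathrm{KL}(X)$ denote the Kullback–Leibler divergence of the law of $X$ from the standard normal law of the same dimension.

**Lemma 5.** *Let $\varepsilon$ have independent entries with law $F$, which satisfies Assumption 4. Let $V$ have $k$ orthonormal columns, and let $a$ be its largest squared row norm. Then $\mathrm{KL}(V'\varepsilon)$ is finite, and $\mathrm{KL}(V'\varepsilon)/k\to0$ as $a\to0$, uniformly in $V$ and $k$.*

*Proof.* Put $X^t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, with $Z$ independent and standard normal. Let $J$ be Fisher information relative to the standard normal law. De Bruijn's identity states that $\mathrm{KL}(X)=\int_0^\infty J(X^t)\,dt$ (Barron 1986; Ledoux et al. 2015).

The relative score of $V'\varepsilon^t$ is a conditional expectation of $V'$ times the relative score of $\varepsilon^t$, whose entries are independent and centred. Hence $J(V'\varepsilon^t)\le kJ(\varepsilon_1^t)$, as in Zamir (1998). Also, convexity of the divergence gives $\mathrm{KL}(X^t)\le W_2^2(X,Z)/(4t)$, where $W_2$ is the quadratic Wasserstein distance. Therefore
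$$\frac{\mathrm{KL}(V'\varepsilon)}k\le\int_0^tJ(\varepsilon_1^u)\,du+\frac{W_2^2(V'\varepsilon,Z)}{4tk}.$$
By Assumption 4, the integral is finite and tends to zero with $t$. It remains to show that $W_2^2(V'\varepsilon,Z)/k\to0$.

Represent $\varepsilon_i$ as a function of a standard normal variable. Approximate it within $\eta$ in $L^2$ by a standardized Lipschitz function $\tilde\varepsilon_i$ of that variable. Gaussian integration by parts gives a bounded Stein kernel $S$, that is,
$$E\{\tilde\varepsilon_i\varphi(\tilde\varepsilon_i)\}=E\{S(\tilde\varepsilon_i)\varphi'(\tilde\varepsilon_i)\}$$
for smooth $\varphi$, with $ES(\tilde\varepsilon_i)=1$. Then $E[V'\operatorname{diag}\{S(\tilde\varepsilon_i)\}V\mid V'\tilde\varepsilon]$ is a matrix Stein kernel of $V'\tilde\varepsilon$.

A centred vector $X$ with matrix Stein kernel $T$ satisfies $W_2^2(X,Z)\le E\|T-\mathbf I\|_F^2$ (Ledoux et al. 2015, Proposition 3.1). By independence, this bound is at most $ka\operatorname{Var}S(\tilde\varepsilon_1)$ here. Thus
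$$W_2(V'\varepsilon,Z)/\sqrt k\le\eta+\{a\operatorname{Var}S(\tilde\varepsilon_1)\}^{1/2}.$$
Let $a\to0$ and then $\eta\to0$. ∎

The upper bound in (3) follows from Theorem 1. For the lower bound, pass to a subsequence on which $\nu$ is constant or tends to infinity and $\Delta_0\sqrt{\nu/N}\to\kappa$. The case $\kappa=\infty$ is trivial. The case $\kappa=0$ follows from that of small positive $\kappa$, since $R^*$ is nonincreasing in $\Delta_0$. So assume $0<\kappa<\infty$, which implies $\Delta_0\to\infty$.

**A regression submodel.** Give $\Pi_1$ the label $\tau=0$ and $\Pi_2$ the label $\tau=1$. Consider observations
$$(w',\ \beta_0+\beta_1\tau+\beta_2'w+\varepsilon)', \tag{10}$$
where $\varepsilon$ and the $p-1$ entries of $w$ are independent with law $F$. These populations belong to the model, and $\Delta=|\beta_1|$.

Let $H$ be the $N\times(p+1)$ training design, with rows $(1,\tau_i,w_i')$. It has full column rank almost surely. Let $\boldsymbol\varepsilon$ be the vector of training errors. The least squares estimator is $\hat\beta=\beta+(H'H)^{-1}H'\boldsymbol\varepsilon$. Let $\hat\varepsilon\in\mathbb R^{\nu-1}$ be the coordinates of the residual vector in an orthonormal basis of the residual space.

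For the new observation, with variables $w_0,\varepsilon_0$, put
$$d_\tau=(1,\tau,w_0')',\qquad \sigma_\tau^2=1+d_\tau'(H'H)^{-1}d_\tau,\qquad \zeta_\tau=\frac{\varepsilon_0-d_\tau'(H'H)^{-1}H'\boldsymbol\varepsilon}{\sigma_\tau}.$$
Thus $\zeta_\tau$ is the standardized prediction error when the label is $\tau$.

If the row $d_\tau'$ is added to $H$ as row $0$, then $\sigma_\tau^{-2}$ is the squared distance of $\mathbf e_0$ from the column space. Apply the scheme with $B$ spanned by the first two columns, $h=\mathbf e_0$, $\theta=0$ and $q=p-1$. Here $s_q=\nu$ and $\rho^2\sim N$. By Lemma 4 and (5),
$$N\sigma_\tau^{-2}\Rightarrow\chi^2_\nu\quad(\nu\text{ fixed}),\qquad N\sigma_\tau^{-2}/\nu\to1\text{ in probability}\quad(\nu\to\infty). \tag{11}$$
Similarly, take $B=\operatorname{span}(\mathbf 1)$ in $\mathbb R^N$ and let $h$ be the vector of labels. Then $\rho=O(1)$, and
$$\operatorname{Var}(\hat\beta_1-\beta_1\mid H)=\|P_qh\|^{-2}=O_P(1). \tag{12}$$
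By the triangle inequality, $|\sigma_1-\sigma_0|$ is at most the square root of (12). Hence $\sigma_1/\sigma_0\to1$ in probability.

**Lemma 6.** *For $\tau=0,1$, the expected total variation distance between $N(0,1)$ and the conditional law of $\zeta_\tau$ given $(H,w_0,\hat\varepsilon)$ tends to zero.*

*Proof.* Fix $0<\eta<1/4$, with $\eta<1/\nu$ if $\nu$ is constant, and let $L=\lceil\eta\nu\rceil$. Introduce $L$ independent new observations with label $\tau$. Denote their design rows by $d_{(i)}'$ and their standardized prediction errors, all based on the original training data, by $\zeta_{(i)}$.

Condition on all $N+L$ design rows, and write $\mathsf h$ for differential entropy under this conditioning. Put
$$K_i=\tfrac12\log(2\pi e)-\mathsf h(\zeta_{(i)}\mid\hat\varepsilon).$$
This is the average over $\hat\varepsilon$ of the divergence from $N(0,1)$ of the conditional law of $\zeta_{(i)}$. The $K_i$ are nonnegative, identically distributed functions of the design.

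Each $\zeta_{(i)}$ is a linear form of norm one in the $N+L$ errors, orthogonal to the forms that define $\hat\varepsilon$. All these forms lie in the residual space of the enlarged design, which has dimension $\nu-1+L=o(N)$. By Lemmas 3 and 5, the projection of the errors onto any subspace of that space has divergence $o_P(\nu)$, uniformly in the subspace.

For $I\subset\{1,\dots,L\}$, let $C_I$ be the correlation matrix of $(\zeta_{(i)})_{i\in I}$. A linear change of variables gives
$$\mathsf h\{\hat\varepsilon,(\zeta_{(i)})_{i\in I}\}=\tfrac{\nu-1+|I|}2\log(2\pi e)+\tfrac12\log\det C_I-o_P(\nu).$$
The left side is at most $\mathsf h(\hat\varepsilon)+\sum_{i\in I}\mathsf h(\zeta_{(i)}\mid\hat\varepsilon)$, and $\mathsf h(\hat\varepsilon)\le\frac{\nu-1}2\log(2\pi e)$. Therefore, uniformly in $I$,
$$\sum_{i\in I}K_i\le o_P(\nu)-\tfrac12\log\det C_I. \tag{13}$$

By the matrix determinant lemma, the squared distance of the form $\zeta_{(i)}$ from the span of its predecessors is
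$$\pi_i=\frac{1+d_{(i)}'\big(H'H+\sum_{l<i}d_{(l)}d_{(l)}'\big)^{-1}d_{(i)}}{1+d_{(i)}'(H'H)^{-1}d_{(i)}}.$$
Omitting predecessors can only increase this distance, so $\det C_I\ge\prod_{i\in I}\pi_i$.

If $\nu$ is constant, then $L=1$ and $\pi_1=1$. Otherwise, apply (11) with training sizes $N$ and $N+i-1$. Along any sequence $i\le L$, this gives $\pi_i=(1+o_P(1))\,\nu/(\nu+i-1)$. In both cases the set $I=\{i:\pi_i\ge1-2\eta\}$ satisfies $|I|/L\to1$ in probability. Now (13) yields
$$\frac1L\sum_{i\le L}\min(K_i,1)\le o_P(1)-\tfrac12\log(1-2\eta).$$
The left side is bounded by one and has mean $E\min(K_1,1)$. Since $\eta$ is arbitrarily small, $K_1\to0$ in probability. Pinsker's inequality completes the proof. ∎

**A least favourable prior.** We first bound the error of $\hat\beta_2$. Let $\mathbf A_w$ be the pooled matrix of the $w_i$, and $\bar w$ their mean in the first sample. Then
$$E(\|\hat\beta_2-\beta_2\|^2\mid H)=\operatorname{tr}\mathbf A_w^{-1},\qquad \sigma_0^2\ge(w_0-\bar w)'\mathbf A_w^{-1}(w_0-\bar w).$$
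Given $H$, this quadratic form has mean at least $\operatorname{tr}\mathbf A_w^{-1}$. By diagonalization, Minkowski's inequality and Lemma 1, its $L^r$ norm is at most $C$ times its mean. By the Paley–Zygmund inequality, it exceeds $\frac12\operatorname{tr}\mathbf A_w^{-1}$ with conditional probability at least $c$. Since $\sigma_0^2=O_P(N)$, we get $\operatorname{tr}\mathbf A_w^{-1}=O_P(N)$, and so $\|\hat\beta_2-\beta_2\|^2=O_P(N)$.

Take independent priors
$$\beta_0\sim N(0,M_N^2),\qquad \beta_1\sim\mathrm{Uniform}[\Delta_0,\Delta_0+\sqrt{\Delta_0}],\qquad \beta_2\sim N(0,N^{3/2}\mathbf I),$$
where $M_N$ is so large that $(\hat\beta_0-\beta_0)/M_N\to0$ in probability.

Given all design rows and errors, the law of $\hat\beta$ is the prior shifted by $(H'H)^{-1}H'\boldsymbol\varepsilon$. By (12) and the preceding bounds, this shift changes the prior by $o_P(1)$ in total variation. At a cost $o(1)$, we may therefore replace $\hat\beta$ by a draw from the prior that is independent of the design and the errors.

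Let $z_p$ be the last coordinate of the new observation. The data are in one-to-one correspondence with
$$(H,\ w_0,\ \hat\varepsilon,\ \hat\beta,\ z_p-d_0'\hat\beta).$$
The first four entries have the same law under both labels. Under the label $\tau$, the last entry equals $\tau\hat\beta_1+\sigma_\tau\zeta_\tau$. By Lemma 6 and $\sigma_1/\sigma_0\to1$, we may replace its conditional law by $N(\tau\hat\beta_1,\sigma_0^2)$, again at a cost $o(1)$ in total variation. The Bayes risk is consequently
$$E\,\Phi\Big(-\frac{\hat\beta_1}{2\sigma_0}\Big)+o(1)=\Psi_\nu\Big(-\frac{\Delta_0}2\sqrt{\frac\nu N}\Big)+o(1),$$
by (11) and $\hat\beta_1/\Delta_0\to1$. This proves (3).

For the last assertion, multiply the last coordinate in (10) by $N^{-5/4}$, which does not change the Bayes risk. Under the prior, $\|\beta_2\|=O_P(N^{5/4})$. So now $\|\Gamma\|=O_P(1)$ and $\|\Gamma^{-1}\|=O_P(N^{5/4})$, and the condition number of $\boldsymbol\Sigma$ is at most $N^3$ with prior probability tending to one. Finally, $\boldsymbol\delta$ is a positive multiple of $\mathbf e_p$, and a fixed orthogonal transformation carries $\mathbf e_p$ to any prescribed direction. ∎

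### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* A constant rule has average error $1/2$. For the lower bound, replace the last coordinate in (10) by $\beta_0+\beta_2'w+\gamma(\Delta_0\tau+\varepsilon)$. Then $\Delta=\Delta_0$ for every $\gamma\ne0$. Let $(\beta_0,\beta_2)\sim N(0,M^2\mathbf I)$. Independently, let $\gamma$ have a random sign, with $\log|\gamma|$ uniform on $[0,L]$.

Condition on the $(N+1)\times p$ matrix with rows $(1,w_i')$, $0\le i\le N$, whose law does not depend on the new label. Since $F$ has no atoms and $p\ge N$, its column space has codimension at most one, almost surely.

Split the vector of last coordinates into its component in this column space and its orthogonal component. As $M\to\infty$, the first component becomes independent, in total variation, of $\gamma$, the errors and the label. If the second component is present, it is described by a number $\gamma X$. Here $X$ is independent of $\gamma$, and $X\ne0$ almost surely. Given $X$, the law of $\gamma X$ is within $|\log|X||/L$ of the law of $\gamma$ in total variation.

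Let $M\to\infty$ and then $L\to\infty$. The total variation distance between the laws of the data under the two labels tends to zero, so the Bayes risk tends to $1/2$. ∎

*Proof of Proposition 2.* The assertion about the D-criterion follows from Theorem 1.

Consider $k\le N-10N/\log N$ independent uniform vectors in $\{-1,1\}^N$. Odlyzko (1988) proved that their span contains a sign vector other than these vectors and their negatives with probability $O\{N^3(3/4)^N\}$. They are linearly dependent with probability at most $2^{k-N}$, because a subspace of dimension $j$ contains at most $2^j$ sign vectors.

Take $k=p+2$ and condition on the first two vectors being orthogonal, an event whose probability is of order $N^{-1/2}$. Both exceptional probabilities remain $o(1)$. A signed permutation of the coordinates carries the first two vectors to $\mathbf 1$ and $2\ell-\mathbf 1$, where $\ell$ is the vector of training labels. It preserves the law of the other $p$ vectors, which we identify with the columns of latent training components.

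The span of these $p+2$ vectors is observed, since it equals the span of $\mathbf 1$, $\ell$ and the columns of the training data. With probability tending to one, uniformly in the parameters, its sign vectors therefore reveal the latent columns up to order and sign. Linear equations then determine $\boldsymbol\mu_1$ exactly, and $\Gamma$ up to a signed permutation of its columns.

Assign $\mathbf z$ to $\Pi_1$ if and only if $\Gamma^{-1}(\mathbf z-\boldsymbol\mu_1)$ is a sign vector. When the recovery succeeds, an observation from $\Pi_1$ is never misclassified. One from $\Pi_2$ can be misclassified only if all entries of $\Gamma^{-1}\boldsymbol\delta$ lie in $\{0,\pm2\}$, and then with probability $2^{-\Delta^2/4}\le2^{-\Delta_0^2/4}\to0$. ∎
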